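# Bayesian Road Tracking in the Plane is a Change-Point Problem: Exact Solution and Universal Error Rates

Claude

*Autonomous unpublished manuscript*

**Abstract** *The order parameter theory of road tracking was developed on trees, where paths that separate never meet again. This paper solves the problem on the pixel lattice, where they do. For a family of gamma noise models, at every contrast, we determine the long-run posterior distribution of the road's position. It is exactly the posterior of a change point in a sequence of independent observations. We then prove that this picture is universal for faint roads. Let $\sigma^2$ be the variance of the road's steps and $\epsilon^2$ the chi-square distance between the on-road and off-road responses. As $\epsilon\to0$, the posterior, measured from the true road in units of $\sigma^2/\epsilon^2$, converges to the normalized exponential of a Brownian motion with drift $-|u|/2$. The least possible mean squared tracking error is therefore asymptotic to $16\zeta(3)\sigma^4/\epsilon^4$, and to a quarter of this when the whole image is used. We also find sharp thresholds for the number of pixels per column that a left-to-right search must examine to hold the road.*

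Keywords: (I) Bayesian Computer Vision, (II) Order Parameters, (III) Heuristic Search, (IV) Nonlinear Filtering, (V) Directed Polymers.

## 1 Introduction

How accurately can a curve be located in a noisy image, and how much search is needed? Coughlan and Yuille [7],[21] made these questions precise for the road model of Geman and Jedynak [11]. They averaged over the *Bayesian ensemble* of problem instances and bounded the error and the search cost in terms of order parameters.

Their theory arranges the candidate roads in a tree. In an image, candidates cross and share pixels, and for faint roads this changes the answer. On a tree a sufficiently faint road cannot be reliably detected. In the plane, Arias-Castro, Candès, Helgason and Zeitouni [2] showed that a long enough road can be detected at any contrast. Their results do not say how well it can be located.

The planar problem has recently been studied in physics as the *planted directed polymer*. Kim and Lamacraft [15] observed numerically a rough, wedge-shaped log posterior, and an error growing as the inverse square of the contrast. Gerbino, Giachetti, Le Doussal and De Luca [13] used exact formulas for the KPZ equation to calculate the mean entropy and mean log-likelihood in a continuum model. McCulloch and Nahum [17] treat higher dimensions. To our knowledge the law of the posterior has not been found, even heuristically, for any planar model. (For polymers with no planted path, the law near the mode is known [5],[9].)

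We find this law. For gamma noise, an explicit transformation turns the long-run posterior into one column of *independent* variables, with one distribution below the road and another above it. So locating a wandering line in an image is the same problem as locating a step edge in a single column.

We then show that the exact solution governs faint roads with general noise and step distributions. Put $\ell=\sigma^2/\epsilon^2$ and $\tau=\sigma^2/\epsilon^4$. We prove the following asymptotic values, where $\gamma$ is Euler's constant.

| Quantity | Value |
|---|---|
| Least mean squared error, from the columns seen so far | $16\zeta(3)\,\ell^2$ |
| Least mean squared error, from the whole image | $4\zeta(3)\,\ell^2$ |
| Mean entropy of the current position | $\log \ell+1+\gamma+\log2$ |
| Mean rank of the true pixel in its column | $4\ell$ |
| Order parameter (information per column) | $1/(12\tau)$ |
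| Pixels per column needed to hold a road of length $N$ | $8\ell\log(N/\tau)$ |

The third and fifth lines establish, for lattice models, the continuum values calculated in [13]. In the last line $\epsilon\to0$ before $N/\tau\to\infty$. For gamma noise we also obtain that threshold at every fixed contrast.

The proofs have three elements: (i) a forgetting estimate which is uniform in the contrast, (ii) an invariance property of beta and gamma variables, and (iii) a comparison of different models over finitely many multiples of $\tau$ columns.

Section (2) formulates the problem and section (3) proves the forgetting estimate. Section (4) solves the gamma model, and section (5) transfers the solution to general faint roads. Section (6) treats search. Two technical lemmas are proved in the appendices.

## 2 Mathematical Formulation of Road Tracking in the Plane

The image has columns $t=1,2,\dots$ and rows $x\in\mathbb Z$. The road starts at $X_0=0$ and occupies the pixels $(t,X_t)$. Its steps are i.i.d. with law $p$, which plays the role of the geometric prior $P_{\Delta g}$ of [7]. This law has finite support, mean $v$ and variance $\sigma^2>0$. We assume that differences of points in its support generate $\mathbb Z$. This can be arranged by relabelling the reachable pixels, so that steps $\pm1$, for example, become steps $0,1$. Hoeffding's maximal inequality gives

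$$g(n,R):=\Pr\{\max_{t\le n}|X_t-X_0-vt|\ge R\}\le2e^{-cR^2/n}.\tag{1}$$

Given the road, the responses $y_{t,x}$ are independent, with law $P_{on}$ on the road and $P_{off}$ elsewhere. We assume $0<D(P_{on}\|P_{off})<\infty$ and write $w_{t,x}=(dP_{on}/dP_{off})(y_{t,x})$. Logarithms are natural.

It is useful to allow $X_0$ to have any law $\mu$. Define

$$Z_0^\mu=\mu,\qquad Z_n^\mu(x)=w_{n,x}\sum_jp(j)Z^\mu_{n-1}(x-j).\tag{2}$$

Thus $Z_n^\mu(x)$ is the total weight of the paths ending at $x$, where a path's weight is its prior probability times the product of its $w$'s. Write $|f|=\sum_xf(x)$. The posterior of $X_n$ given the first $n$ columns is $\pi_n^\mu=Z_n^\mu/|Z_n^\mu|$.

We write $\mathbb E^\mu$ for expectation in this ensemble, omitting $\mu$ when $X_0=0$, and $\mathbb E_{off}$ for an image with no road. If $F$ depends on only the first $n$ columns, then

$$\mathbb E^\mu F(X_n,y)=\mathbb E_{off}\sum_xZ_n^\mu(x)F(x,y).\tag{3}$$

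Given the first $n$ columns, the remainder is a fresh ensemble with initial law $\pi_n$.

Our main object is the *posterior seen from the road*,

$$\rho_n(r)=\pi_n(X_n+r).$$

Its law determines the Bayes error for every loss that depends on the displacement. Define $\rho_{n|N}$ in the same way from the posterior of $X_n$ given $N\ge n$ columns. Define $\rho_m^s$ from the posterior of $X_m$ given the image and the endpoint $X_{2m}$. Rotating the second half of the image through $180^\circ$ shows that

$$\rho_m^s(r)\ \propto\ \rho_m(r)\sum_jp(j)\rho'_{m-1}(\kappa-j-r).\tag{4}$$

Here $\kappa=X_{m+1}-X_m$, the function $\rho'_{m-1}$ is a copy of $\rho_{m-1}$, and $\rho_m,\rho'_{m-1},\kappa$ are independent.

For $m\le n$, the posterior of $X_n$ that also knows $X_{n-m}$ is, seen from the road, a copy of $\rho_m$. Its conditional mean given the first $n$ columns is $\pi_n$. So for convex, translation-invariant $F$,

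$$\mathbb EF(\rho_n)\le\mathbb EF(\rho_m).\tag{5}$$

Finally, $D_n=\mathbb E\log|Z_n|$ is the Kullback-Leibler distance between $n$ columns with and without a road. We have

$$D_{n+m}-D_n=\mathbb E\,\Phi_m(\rho_n),\qquad\Phi_m(\mu)=\mathbb E_{off}\big[|Z^\mu_m|\log|Z_m^\mu|\big].\tag{6}$$

By (5) these increments decrease with $n$. We call $K=\lim D_n/n$ the *order parameter*.

## 3 The Posterior Forgets Its Past

Let $\Delta$ be the total variation distance between $P_{on}$ and $P_{off}$, and put $L=\lceil\Delta^{-2}\rceil$. We show that the posterior has width $O(L)$ and a memory of $O(L^2)$ columns. In this section the positive constants $c,C$ depend *only on $p$*. This uniformity will let us exchange the limits of long roads and low contrast.

Partition the rows into blocks $J$ of $L$ consecutive integers. For $f\ge0$, put $\langle f\rangle=\sum_Jf(J)^{1/2}$, where $f(J)$ is the mass of $f$ in $J$. Appendix 1 proves the following.

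**Lemma 1.** *For all $\mu$ and $n$, we have $\mathbb E_{off}|Z_n^\mu|^{1/2}\le Ce^{-cn/L^2}\langle\mu\rangle$ and $\mathbb E\langle\pi_n\rangle^2\le C$.*

A *replica* is a path $X'$ drawn from the posterior on paths, independently of $X$ given the image. Averaged over the image, it is a walk with the prior law.

**Lemma 2.** *Let $X_0$ have law $\mu$, and draw a replica using $m$ columns. The probability $\alpha$ that $X'_t\ne X_t$ for all $1\le t\le m$ is at most $Ce^{-cm/L^2}\langle\mu\rangle^{2/3}$. Moreover, if $\pi_m^{X_0}$ is the posterior that also knows $X_0$, then*

$$\mathbb E^\mu\|\pi_m^\mu-\pi_m^{X_0}\|_1\le2\alpha.\tag{7}$$

**Proof.** Let $Z=|Z_m^\mu|$, and let $A\le Z$ be the weight of the paths that avoid the road. These paths use only off-road pixels, so $\mathbb E^\mu A\le1$. By Hölder's inequality and (3),

$$\alpha=\mathbb E^\mu\frac AZ\le\mathbb E^\mu\big[A^{1/3}Z^{-1/3}\big]\le(\mathbb E^\mu Z^{-1/2})^{2/3}=(\mathbb E_{off}Z^{1/2})^{2/3}.$$

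Now use Lemma 1.

Given the image, $X$ and $X'$ are independent copies of one Markov chain. If we also condition on $X_0$, their endpoints have laws $\pi_m^{X_0}$ and $\pi_m^\mu$. Joining the chains at their first meeting gives (7). ∎

For random distributions, let $d(\rho,\rho')$ be the infimum of $\mathbb E\|\rho-\rho'\|_1$ over couplings. This is a complete metric on their laws.

**Theorem 1.** *For $n\ge m\ge1$ and $N\ge n+m$,*

$$d(\rho_n,\rho_m)\le Ce^{-cm/L^2},\qquad d(\rho_{n|N},\rho^s_m)\le Ce^{-cm/L^2}.\tag{8}$$

*Hence $\rho_n$ has a limit in law $\rho_\infty$, and $\rho_{n|N}$ has a limit $\rho^s_\infty$ as $n,N-n\to\infty$. If $\rho$ is any $\rho_n$, any $\rho_{n|N}$, or either limit, then*

$$\mathbb E\,\rho\{|r|\ge\lambda L\}\le Ce^{-c\lambda}.\tag{9}$$

**Proof.** Apply Lemma 2 with $\mu=\pi_{n-m}$, and average using Lemma 1. A replica drawn from $n$ columns avoids the road throughout the last $m$ of them with probability at most $\alpha_m=Ce^{-cm/L^2}$. Also, the posterior $\nu$ of $X_n$ given $n$ columns and $X_{n-m}$ satisfies $\mathbb E\|\nu-\pi_n\|_1\le2\alpha_m$. This is the first bound in (8).

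For the second bound, let $\nu_1$ be the posterior of $X_n$ given $n+m$ columns. Let $\nu_2$ also know $X_{n+m}$, and let $\nu_3$ know $X_{n-m}$ in addition.

Running the coupling backwards from column $n+m$ gives $\mathbb E\|\nu_1-\nu_2\|_1\le2\alpha_m$. By the Markov property, the posterior given $N$ columns is the conditional mean of $\nu_2$ given those columns. By Jensen's inequality it is within $2\alpha_m$ of $\nu_1$ in mean, and hence within $4\alpha_m$ of $\nu_2$.

Next, $\nu_2$ and $\nu_3$ are the Bayes updates of $\pi_n$ and $\nu$ by the same observation, namely $X_{n+m}$ and columns $n+1,\dots,n+m$. If this observation has likelihood $f(x)$ given $X_n=x$, then

$$\|\nu_3-\nu_2\|_1\le2\|(\nu-\pi_n)f\|_1/|\nu f|.$$

Given the first $n$ columns and $X_{n-m}$, the observation has density $|\nu f|$. Integrating gives $\mathbb E\|\nu_3-\nu_2\|_1\le4\alpha_m$. Seen from the road, $\nu_3$ is a copy of $\rho_m^s$, so (8) follows.

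For $\rho_n$, the left side of (9) is $\Pr\{|X'_n-X_n|\ge\lambda L\}$. Take $\lambda\ge1$ and $m=\min(n,\lceil\lambda L^2\rceil)$. The paths meet in $[n-m,n]$ except with probability $Ce^{-c\lambda}$. (If $m=n$, they meet at column 0.) To end $\lambda L$ apart after meeting, one of them must deviate from its mean motion by $\lambda L/2$. Each has the prior law, so (1), applied to the reversed steps, bounds this probability by $Ce^{-c\lambda}$.

For $\rho_{n|N}$, draw $X'$ using $N$ columns and draw $X''$ independently from $\pi_n$. The pairs $(X_n,X'')$ and $(X_n',X'')$ have the same law, so the triangle inequality gives (9). The bound passes to the limits. ∎

## 4 The Exact Solution for Gamma Noise

Fix $\theta>0$ and $0<q<1$. The *gamma model* is

$$p(1)=q,\quad p(0)=1-q,\qquad P_{on}=\mathrm{Gamma}(\theta),\quad P_{off}=\mathrm{Gamma}(\theta+1),$$

with unit scale. It describes a dark road, which is obvious for small $\theta$ and faint for large $\theta$. The case $q=1/2$ was simulated in [13].

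Here $w=\theta/y$. With $a=q\theta$ and $b=(1-q)\theta$, recursion (2) becomes

$$Z_n(x)=\frac{aZ_{n-1}(x-1)+bZ_{n-1}(x)}{y_{n,x}}.\tag{10}$$

### 4.1 The Change-Point Problem

Let $P_-=\mathrm{Beta}(a,b+1)$ and $P_+=\mathrm{Beta}(a+1,b)$. Their densities relative to $\mathrm{Beta}(a,b)$ are $(1-\beta)/(1-q)$ and $\beta/q$. Therefore

$$(1-q)P_-+qP_+=\mathrm{Beta}(a,b),\qquad\frac{dP_-}{dP_+}(\beta)=\frac{a(1-\beta)}{b\beta}.\tag{11}$$

A sequence $(\beta_x)_{x\in\mathbb Z}$ has its *change point at $k$* if its terms are independent, with law $P_-$ for $x\le k$ and $P_+$ for $x>k$. Let the true change point be 0. The likelihood $\Lambda(r)$ of the hypothesis $k=r$ is then given by

$$\Lambda(0)=1,\qquad\frac{\Lambda(r)}{\Lambda(r-1)}=\frac{a(1-\beta_r)}{b\beta_r}.\tag{12}$$

For $r\ge0$ and $0\le s\le1$, a beta integral gives

$$\mathbb E\Lambda(r)^s=M(s)^r,\qquad M(s)=\frac{\Gamma(a+1-s)\Gamma(b+s)}{a^{1-s}b^s\,\Gamma(a)\Gamma(b)}.\tag{13}$$

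The Bhattacharyya distance between $P_-$ and $P_+$ is $B=-\log M(1/2)>0$. Their Chernoff information is $\mathcal C=-\min_s\log M(s)$. We have $\mathbb E\Lambda(r)^{1/2}=e^{-B|r|}$ for $r$ of either sign, so $\langle\Lambda\rangle$ and $|\Lambda|$ are finite almost surely.

The posterior $\rho=\Lambda/|\Lambda|$ satisfies the *shift identity*

$$\mathbb E\sum_r\rho(r)\,G(\rho(r+\cdot))=\mathbb E\,G(\rho)\qquad\text{for all }G\ge0.\tag{14}$$

Indeed, weighting by $\Lambda(r)$ moves the change point to $r$, so $\mathbb E[\Lambda(r)F(\rho(r+\cdot))]=\mathbb EF(\rho)$. Take $F(f)=f(-r)G(f)$ and sum over $r$.

### 4.2 The Posterior of the Road

With no road, (10) is Seppäläinen's log-gamma polymer [20], and we borrow the beta-gamma calculation that gives its stationary laws. The new point is that the road joins two different stationary laws, and that averaging over its random step preserves the join. A similar mechanism produces randomly moving product shocks in exclusion processes [3].

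**Theorem 2.** *In the gamma model, $\rho_\infty$ has the law of $\Lambda/|\Lambda|$. The law of $\rho^s_\infty$ is given by (4), with $\rho_m$ and $\rho'_{m-1}$ replaced by independent copies of $\Lambda$.*

**Proof.** Encode a positive function $f$, up to a constant factor, by

$$\beta_x[f]=\frac{af(x-1)}{af(x-1)+bf(x)}.$$

This inverts (12). Suppose that $Z_{n-1}(X_{n-1}+\cdot)$ encodes to a sequence with change point 0. We show that the same holds at column $n$.

Put $f=Z_{n-1}(X_n+\cdot)$, $f'=Z_n(X_n+\cdot)$ and $\beta_x=\beta_x[f]$. Given the step $\kappa=X_n-X_{n-1}$, the sequence $\beta$ has its change point at $-\kappa\in\{-1,0\}$. Only the law of $\beta_0$ depends on $\kappa$. After averaging over $\kappa$ the $\beta_x$ are therefore still independent, and by (11) their beta parameters are

$$(a,b+1)\ \text{ for }x<0,\qquad(a,b)\ \text{ for }x=0,\qquad(a+1,b)\ \text{ for }x>0.\tag{15}$$

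The responses $y_x=y_{n,X_n+x}$ are independent of each other and of $\beta$. Their shape is $\theta$ at $x=0$ and $\theta+1$ elsewhere, which is in each case the sum of the two parameters in (15). By the beta-gamma factorization, the variables

$$U_x=y_x\beta_x,\qquad V_x=y_x(1-\beta_x)$$

are all independent gamma variables, and the shapes of $(U_x,V_x)$ are given by (15).

By (10), $f'(x)=af(x-1)/U_x$ and $f'(x-1)=bf(x-1)/V_{x-1}$. Hence

$$\beta_x[f']=\frac{U_x}{U_x+V_{x-1}}.$$

Different values of $x$ use different variables. The shapes of $(U_x,V_{x-1})$ are $(a,b+1)$ for $x\le0$ and $(a+1,b)$ for $x>0$. So $\beta[f']$ has its change point at 0, as claimed.

Now start the road at 0, but start the recursion from an independent copy $\mu$ of $\Lambda/|\Lambda|$. We have shown that $\pi_n^\mu(X_n+\cdot)$ has the law of $\mu$ for every $n$. For fixed $\mu$, Lemma 2 gives

$$\mathbb E\|\pi_n^\mu-\pi_n\|_1\le\mu(0)^{-1}\,\mathbb E^\mu\|\pi_n^\mu-\pi_n^{X_0}\|_1\to0,$$

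because $\mu(0)>0$ and $\langle\mu\rangle<\infty$. Averaging over $\mu$ by bounded convergence identifies $\rho_\infty$. Letting $m\to\infty$ in (4) identifies $\rho_\infty^s$. ∎

**Corollary 1.** *Let $\psi$ be the digamma function, $H$ the entropy, and $\beta\sim\mathrm{Beta}(a,b)$. In the gamma model,*

$$\begin{aligned}K&=D(P_{on}\|P_{off})-H(p)+\mathbb EH(\beta,1-\beta)\\&=\frac1\theta-q\{\psi(a+1)-\log a\}-(1-q)\{\psi(b+1)-\log b\}.\end{aligned}\tag{16}$$

*This is positive, and $K\sim1/(12ab)$ as $\theta\to\infty$.*

**Proof.** The difference $D_n-\mathbb E\log Z_n(X_n)$ is the mean entropy of $\pi_n$, which lies in $[0,\log(n+1)]$. So it suffices to find the limiting mean of

$$\log\frac{Z_n(X_n)}{Z_{n-1}(X_{n-1})}=\log w_{n,X_n}+\log p(\kappa)-\log\Pr(\kappa\mid X_n,\text{ first }n\text{ columns}).$$

The conditional probability of $\kappa=1$ is $\beta_0[f]$, in the notation above. By Theorem 2 and (11), its law tends to $\mathrm{Beta}(a,b)$. This gives the first line of (16).

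For the second line, use $D(P_{on}\|P_{off})=\log\theta-\psi(\theta)$ and $-\mathbb E[\beta\log\beta]=q\{\psi(\theta+1)-\psi(a+1)\}$, and similarly for $1-\beta$. Finally, $\psi(a+1)-\log a$ is less than $1/(2a)$ and equals $1/(2a)-1/(12a^2)+O(a^{-4})$. ∎

**Comment.** The terms $D(P_{on}\|P_{off})-H(p)$ form the tree order parameter of [7, Theorem 3], without its pruning corrections. They are negative for faint roads. The third term is the exact contribution of paths that merge, and it always makes up the deficit.

## 5 Universality for Faint Roads

A *faint family* consists of a fixed step law $p$ and a sequence of pairs $(P_{on},P_{off})$ such that

$$\epsilon^2=\mathbb E_{off}(w-1)^2\to0$$

and the squares of $\eta=(w-1)/\epsilon$ are uniformly integrable under $P_{off}$. Small shifts of Gaussian noise qualify. So do the finite alphabets of [7], whenever $P_{on}$ tends to a fixed positive $P_{off}$.

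Recall that $\ell=\sigma^2/\epsilon^2$ and $\tau=\sigma^2/\epsilon^4$. We have $\Delta=\epsilon\,\mathbb E_{off}|\eta|/2$, and uniform integrability keeps $\mathbb E_{off}|\eta|$ away from zero. So $L$ is comparable to $\ell$, and $L^2$ to $\tau$. Constants may now depend on the family.

Rescale a distribution $\rho$ on $\mathbb Z$ to the density $\hat\rho(u)=\ell\rho(\lfloor\ell u\rfloor)$. Convergence in law of densities refers to $L^1(\mathbb R)$.

### 5.1 The Limiting Posterior

Let $\xi$ be a standard two-sided Brownian motion, and set

$$\Lambda_*(u)=e^{\xi(u)-|u|/2},\qquad\rho_*=\Lambda_*\Big/\!\int\Lambda_*.$$

This is the classical posterior for the location of a jump in white noise [14]. It satisfies (14), with an integral in place of the sum, by the same proof and the Cameron-Martin formula.

We need the following finite-time comparison, which is proved in Appendix 2.

**Lemma 3.** *Fix $T>0$ and let $m=\lfloor T\tau\rfloor$. Along any faint family, $\hat\rho_m$ and $\hat\rho_m^s$ converge in law and $D_m$ converges. The three limits depend only on $T$. Moreover, $\mathbb E_{off}|Z_m|^2$ and $\mathbb E\|\hat\rho_m\|_2$ stay bounded.*

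These limits need not be computed, because the gamma model is itself a faint family.

**Theorem 3.** *Along any faint family, let $n/\tau\to\infty$ and $(N-n)/\tau\to\infty$ at any rates. Then $\hat\rho_n$ and $\hat\rho_\infty$ converge in law to $\rho_*$, while $\hat\rho_{n|N}$ and $\hat\rho^s_\infty$ converge in law to $2\rho_*(2\,\cdot)$.*

**Proof.** First take the gamma model with $q=1/2$ and $\theta\to\infty$. Here $\epsilon^2=1/(\theta-1)$ and $\mathbb E_{off}\eta^4\to3$, so this is a faint family, with $\ell\sim a/2$.

In each direction from 0, $\log\Lambda$ is a random walk. Its step is the logarithm of the ratio of independent gamma variables with shapes $a$ and $a+1$. The step has mean $-1/a$, variance $\psi'(a)+\psi'(a+1)\sim2/a$, and fourth central moment $O(a^{-2})$. By Donsker's theorem for triangular arrays, $\Lambda(\lfloor\ell\,\cdot\rfloor)$ converges in law to $\Lambda_*$, uniformly on compact sets.

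In each direction $e^{B|r|}\Lambda(r)^{1/2}$ is a martingale of mean one. So, with probability at least $1-2/A$, we have $\Lambda(r)\le A^2e^{-2B|r|}$ for all $r$. Stirling's formula gives $B\ell\to1/8$. The tails are therefore uniformly small, and the convergence also holds in $L^1$.

By Theorem 2, $\hat\rho_\infty$ converges to $\rho_*$. The same estimates show that $\hat\rho^s_\infty$ converges to the normalized product of two independent copies of $\Lambda_*$. This product has the law of $\Lambda_*(2\,\cdot)$.

Now let $\mathcal L_T$ be the limit law of $\hat\rho_{\lfloor T\tau\rfloor}$ in Lemma 3, and use the bounded Lipschitz distance between laws. Applying (8) to the gamma family shows that $\mathcal L_T$ is within $Ce^{-cT}$ of the law of $\rho_*$. Applying (8) to an arbitrary family shows that the laws of $\hat\rho_n$ and $\hat\rho_\infty$ are within $Ce^{-cT}+o(1)$ of $\mathcal L_T$. Let $T\to\infty$. The second bound in (8) treats $\hat\rho_{n|N}$ and $\hat\rho^s_\infty$ in the same way. ∎

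**Comment.** Appendix 2 identifies $\mathcal L_T$ as the law of the posterior, seen from the road, in the continuum model of [13]. So we have also proved that this posterior converges to $\rho_*$ exponentially fast.

### 5.2 The Optimal Errors

The *rank* of the true pixel is its position when the rows of column $n$ are listed in decreasing order of $\pi_n$. Put

$$\phi_n(W)=\mathbb E\min_{\#S=W}\rho_n(S^c)=\Pr\{\text{rank}>W\}.$$

Define $\bar\phi_n(W)$ by restricting $S$ to intervals. Define $\phi_*(\lambda)$ and $\bar\phi_*(\lambda)$ from $\rho_*$ in the same way, using sets of measure $\lambda$. These minima are jointly continuous in the density and the set size. So, in the limit of Theorem 3,

$$\phi_n(\lfloor\lambda\ell\rfloor)\to\phi_*(\lambda),\qquad\bar\phi_n(\lfloor\lambda\ell\rfloor)\to\bar\phi_*(\lambda),\tag{17}$$

where $n=\infty$ is allowed. The level sets of $\Lambda_*$ have measure zero, so the shift identity gives

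$$\phi_*(\lambda)=\Pr\{\mathrm{Leb}(\Lambda_*>1)>\lambda\}.\tag{18}$$

We use two published evaluations. Rubin and Song [19] proved that $\mathbb E(\int u\rho_*(u)\,du)^2=16\zeta(3)$. Dufresne's identity [10] says that $\int_0^\infty\Lambda_*$ has the law of $2/E$, where $E$ is a standard exponential variable.

**Theorem 4.** *In the limit of Theorem 3:*

*(a) The least mean squared error for $X_n$ is $(16\zeta(3)+o(1))\ell^2$ given $n$ columns, and $(4\zeta(3)+o(1))\ell^2$ given $N$ columns.*

*(b) The mean entropy of $\pi_n$ is $\log\ell+1+\gamma+\log2+o(1)$.*

*(c) The mean rank of the true pixel is $(4+o(1))\ell$.*

*(d) The order parameter satisfies $K\sim\epsilon^4/(12\sigma^2)$.*

**Proof.** (a) The best estimate is the posterior mean, whose error is $\sum_rr\rho_n(r)$. By (9), $\mathbb E\int u^4\hat\rho_n$ is bounded. So the error divided by $\ell$ converges in law to $\int u\rho_*$, and its square is uniformly integrable. Now apply [19]. The same argument applies to $\rho_{n|N}$, with all lengths halved.

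(b) The entropy is $\log\ell+\mathcal H(\hat\rho_n)$, where $\mathcal H(f)=-\int f\log f$. By (5) and Lemma 3, $\mathbb E\|\hat\rho_n\|_2$ is bounded. By (9), so is $\mathbb E\int u^2\hat\rho_n$.

Since $|f\log f|\le C(f^{1/2}+f^{3/2})$, Vitali's theorem makes $\mathcal H$ continuous in $L^1$ on sets where $\|f\|_2$ and $\int u^2f$ are bounded. The inequalities

$$-2\log\|f\|_2\le\mathcal H(f)\le\tfrac12\log\Big(2\pi e\int u^2f\Big)$$

give uniform integrability. Hence $\mathbb E\mathcal H(\hat\rho_n)\to\mathbb E\mathcal H(\rho_*)$. By (14) and Dufresne's identity, the limit is

$$-\mathbb E\log\rho_*(0)=\mathbb E\log(2/E_1+2/E_2)=\log2+\psi(2)-2\psi(1)=\log2+1+\gamma.$$

(c) The mean rank is $\sum_{W\ge0}\phi_n(W)$. By (17), (18) and domination from (9), its ratio to $\ell$ tends to

$$\mathbb E\,\mathrm{Leb}(\Lambda_*>1)=2\int_0^\infty\Pr\{\xi(u)>u/2\}\,du=4.$$

(d) Put $k=\lfloor T\tau\rfloor$ and $m=\lfloor(T+1)\tau\rfloor-k$. By linearity and Lemma 3, the $L^2$ norm of $|Z_m^\mu|-|Z_m^\nu|$ under $\mathbb E_{off}$ is at most $C\|\mu-\nu\|_1$, with $C$ independent of $T$. Also

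$$|s\log s-t\log t|\le2|s-t|^{1/2}+|s-t|(1+s+t).$$

Therefore $|\Phi_m(\mu)-\Phi_m(\nu)|\le C\|\mu-\nu\|_1^{1/2}$. By (6) and (8), $mK=\mathbb E\Phi_m(\rho_\infty)$ and

$$|mK-(D_{k+m}-D_k)|\le Ce^{-cT}.$$

By Lemma 3, the limit of $D_{k+m}-D_k$ is the same for all faint families. For the gamma family, Corollary 1 gives $\tau K\to1/12$. Letting $T\to\infty$ gives the same limit for every family. ∎

## 6 How Wide Must the Search Be?

A *search of width $W$* moves from left to right and examines a set $S_t$ of at most $W$ pixels in column $t$. It *holds the road* if $X_t\in S_t$ for every $t\le N$. Our lower bounds allow $S_t$ to depend on all the pixels in columns $1,\dots,t$ and on independent randomness.

For the upper bounds we use a pruned form of (2), the *window search* with parameters $W,h,R$. Let $\tilde Z_n$ denote the weights of the paths retained so far. At columns $n=0,h,2h,\dots$, choose the interval $I$ of $W$ rows with the greatest $\tilde Z_n$ mass, and discard the rest. For $n<t\le n+h$, run (2) on the rows within distance $R$ of $I+v(t-n)$. This search has width at most $W+2R$ and uses $O(N(W+R))$ arithmetic operations.

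**Theorem 5.** *For every $m\ge1$, a search of width $W$ holds the road with probability at most $(1-\phi_m(W))^{\lfloor N/m\rfloor}$. The window search fails to hold it with probability at most*

$$\lceil N/h\rceil\,\{\bar\phi_\infty(W)+g(h,R)\}.$$

**Proof.** Condition on the road and image up to column $jm$, and on the randomness of the search. The next $m$ columns are a fresh problem with a known start. No set of $W$ rows chosen from them contains $X_{(j+1)m}$ with probability above $1-\phi_m(W)$. Multiplying over $j$ gives the first bound.

For the window search, the set of retained paths is determined by the first $n$ columns. Given those columns, the probability that the road is still retained and has $X_n=x$ is therefore $\tilde Z_n(x)/|Z_n|\le\pi_n(x)$. Since $I$ is optimal for $\tilde Z_n$, the road is discarded at this choice with probability

$$\mathbb E\min_I\frac{\tilde Z_n(I^c)}{|Z_n|}\le\bar\phi_n(W)\le\bar\phi_\infty(W).$$

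The last step uses (5). A road which survives the choice leaves the next $h$ windows with probability at most $g(h,R)$. Sum over the choices. ∎

The exact solution shows that these two bounds meet. The relevant Chernoff information is that between $P_-$ and $P_+$, rather than between $P_{on}$ and $P_{off}$.

**Theorem 6.** *Fix $0<\delta<1$. In each case below, a window search of width at most $(1+\delta)W_c$ holds the road with probability tending to one. Every search of width at most $(1-\delta)W_c$ holds it with probability tending to zero.*

*(a) In any fixed gamma model, as $N\to\infty$, with $W_c=(\log N)/\mathcal C$.*

*(b) In any faint family with $N=\lfloor T\tau\rfloor$, as $\epsilon\to0$ and then $T\to\infty$, with $W_c=8\ell\log T$.*

**Proof.** (a) By Theorem 2 and (14), $\phi_\infty(W)$ is the probability that $\Lambda(r)>1$ for at least $W$ values of $r$. If $W$ numbers have a positive sum, some cyclic shift of them has all its partial sums positive. Together with Cramér's theorem, this gives

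$$\phi_\infty(W)\ge\Pr\{\Lambda(1),\dots,\Lambda(W)>1\}\ge W^{-1}\Pr\{\Lambda(W)>1\}=e^{-\mathcal CW-o(W)}.$$

Take $W=\lfloor(1-\delta)W_c\rfloor$ and $m=\lceil\log^2N\rceil$. By (8), $\phi_m(W)\ge N^{-1+\delta/2}$ for large $N$. Theorem 5 then shows that every search fails.

For the other direction, let $\rho=\Lambda/|\Lambda|$ and put

$$Q_x=\min(\rho\{r\le x\},\ \rho\{r\ge x+W\}).$$

Choose the largest $x$ for which the first term attains this minimum. The mass outside $[x+1,x+W]$ is then $Q_x+Q_{x+1}$. Let $s\in(0,1)$ minimize $M$. For every $x$,

$$Q_x\le\rho\{r\le x\}^{1-s}\rho\{r\ge x+W\}^s\le\sum_{j\ge W}\sum_r\rho(r)^{1-s}\rho(r+j)^s.$$

By (13) and (14), the inner sum has mean $e^{-\mathcal Cj}$. Hence $\bar\phi_\infty(W)\le2e^{-\mathcal CW}/(1-e^{-\mathcal C})$. Apply Theorem 5 with $W=\lfloor(1+\delta)W_c\rfloor-2$ and $h=R=1$, for which $g=0$.

(b) Let $t=\lambda+1$. By (18) and the Cameron-Martin formula,

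$$\phi_*(\lambda)\ge\mathbb E\big[e^{-\xi(t)/2-t/8};\ \xi>0\text{ on }[1,t]\big]\ge e^{-\lambda/8-O(\sqrt\lambda)}.$$

The last step restricts to $\xi(t)\le\sqrt t$. By the reflection principle, the restricted event has probability at least $c/\sqrt t$. Take $\lambda=8(1-\delta)\log T$ and $m=\lceil\tau\log^2T\rceil$. By (8) and (17), $\phi_m(\lfloor\lambda\ell\rfloor)\ge T^{-1+\delta/2}$ when $T$ is large and $\epsilon$ is small enough. Since $N/m\to T/\log^2T$, every search fails.

For the other direction, choose $[x,x+\lambda]$ so that the two tails of $\rho_*$ outside it have equal mass. The points $u\le x$ are exactly those with $\int_{-\infty}^u\rho_*\le\int_{u+\lambda}^\infty\rho_*$. By (14), Markov's inequality and Dufresne's identity,

$$\bar\phi_*(\lambda)\le2\Pr\Big\{\int_{-\infty}^0\Lambda_*\le\int_\lambda^\infty\Lambda_*\Big\}\le2\,\mathbb E\Lambda_*(\lambda)^{1/2}\;\mathbb E(E_1/E_2)^{1/2}\le4e^{-\lambda/8}.$$

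Take $W=\lfloor(8+4\delta)\ell\log T\rfloor$, $R=2\delta\ell\log T$ and $h=\lceil\tau\rceil$. By Theorem 5, (1) and (17), the failure probability as $\epsilon\to0$ is at most

$$(T+1)\big(4T^{-1-\delta/2}+2e^{-c\delta^2\log^2T}\big).$$

This tends to zero as $T\to\infty$. ∎

## 7 Conclusion

In the plane, the questions raised in [7] have exact answers. For gamma noise, the long-run posterior of the road is that of a change point. This gives the order parameter and the critical search width in closed form. For faint roads, the noise and the geometry enter only through $\epsilon$ and $\sigma$, and the optimal errors are explicit multiples of powers of $\sigma^2/\epsilon^2$.

Several questions remain. Our roads have independent steps and cannot turn back, so curvature priors are not covered. Theorem 6 concerns searches that never return to an earlier column. Outside the gamma model, we have not proved its constant 8 when $N\to\infty$ is taken before $\epsilon\to0$.

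## Appendix 1: Proof of Lemma 1

The first bound uses the fractional moment and change of measure method of Comets and Vargas [6] and Lacoin [16]. Here $\|\cdot\|$ is the $L^2$ norm under $\mathbb E_{off}$.

Let $T$ be a large integer, and put $n_0=TL^2$ and $R=T^{3/4}L$. First suppose that the initial law $\nu$ is supported in one block, and that $n\le n_0$. Write $Z_n^\nu=Z^{in}+Z^{out}$, where $Z^{in}$ counts the paths with $|x_t-x_0-vt|<R$ for all $t\le n$.

The mean weight of a set of paths is its prior probability. Minkowski's inequality and (1) therefore give

$$\|\langle Z_n^\nu\rangle\|\le\sum_J\Pr\{X_n\in J\}^{1/2}\le C\sqrt T,\tag{19}$$

$$\|\langle Z^{out}\rangle\|\le g(n,R)^{1/4}\sum_J\Pr\{X_n\in J\}^{1/4}\le C\sqrt T\,e^{-c\sqrt T}.\tag{20}$$

Now let $n=n_0$. The inner paths lie in a tube with at most $3R$ pixels per column. Choose a set $A$ with $P_{on}(A)-P_{off}(A)=\Delta$, and let $S$ be the sum of $1_A(y)-P_{off}(A)$ over the tube. Weighting by an inner path changes the law of exactly $n_0$ of these pixels to $P_{on}$. Hoeffding's lemma gives

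$$\mathbb E_{off}e^{sS}\le e^{3Rn_0s^2/8},\qquad\mathbb E_{off}\big[|Z^{in}|e^{-sS}\big]\le e^{3Rn_0s^2/8-s\Delta n_0}.$$

Apply the Cauchy-Schwarz inequality with $s=2\Delta/(3R)$. Since $\Delta^2\ge1/L$,

$$\mathbb E_{off}|Z^{in}|^{1/2}\le e^{-\Delta^2n_0/(6R)}\le e^{-T^{1/4}/6}.$$

The inner paths end in at most $CT^{3/4}$ blocks, so $\mathbb E_{off}\langle Z^{in}\rangle\le CT^{3/4}e^{-T^{1/4}/6}$. Fix $T$, depending only on $p$, so that this bound and (20) are both at most $1/4$.

For general $\mu$, condition on the starting block $I$. Let $A_I$ and $B_I$ be the resulting values of $\langle Z^{in}\rangle$ and $\langle Z^{out}\rangle$. The square root is subadditive, so

$$\langle Z_{n_0}^\mu\rangle\le\sum_I\mu(I)^{1/2}(A_I+B_I).\tag{21}$$

Hence $\mathbb E_{off}\langle Z^\mu_{n_0}\rangle\le\langle\mu\rangle/2$. In the same way, (19) gives $\|\langle Z_n^\mu\rangle\|\le C\langle\mu\rangle$ for $n\le n_0$. Iterating, and using $|f|^{1/2}\le\langle f\rangle$, proves the first bound of the lemma.

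Each $A_I$ depends only on its own tube, and each tube meets at most $C$ others. By (19), the variance of $\sum_I\mu(I)^{1/2}A_I$ is thus at most $C\sum_I\mu(I)=C$. Its mean is at most $\langle\mu\rangle/4$. So (21) gives

$$\|\langle Z_{n_0}^\mu\rangle\|\le\tfrac12\langle\mu\rangle+C.$$

Since $\langle\cdot\rangle^2$ is homogeneous of degree one, (3) gives $\|\langle Z_n^\mu\rangle\|^2=\mathbb E^\mu\langle\pi_n^\mu\rangle^2$. The numbers $a_n=(\mathbb E\langle\pi_n\rangle^2)^{1/2}$ therefore satisfy $a_{n+n_0}\le a_n/2+C$, and $a_n\le C$ for $n\le n_0$. So they are bounded. ∎

## Appendix 2: Proof of Lemma 3

This is the intermediate disorder limit of Alberts, Khanin and Quastel [1]; see also Caravenna, Sun and Zygouras [4]. We give their argument in the form needed here, and then plant the road.

**The expansion.** Put $z(u)=\ell Z_m(\lfloor vm+\ell u\rfloor)$. Identify pixel $(t,x)$ with the cell $\{(s,u):\lceil\tau s\rceil=t,\ \lfloor vt+\ell u\rfloor=x\}$, whose area is $1/(\tau\ell)=(\epsilon/\ell)^2$.

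For a function $f(s_1,u_1,\dots,s_k,u_k;u)$, let $\bar f$ be its average over the cells of $k$ given pixels, and set

$$I_k(f)(u)=(\epsilon/\ell)^k\sum_{t_1<\dots<t_k}\ \sum_{x_1,\dots,x_k}\bar f\ \prod_{i=1}^k\eta_{t_i,x_i}.$$

Under $\mathbb E_{off}$, terms with different $k$ are orthogonal, and $\mathbb E_{off}\|I_k(f)\|_2^2\le\|f\|_2^2$.

Let $p_t$ be the law of $t$ steps. Substituting $w=1+\epsilon\eta$ in (2) gives $z=\sum_{k\ge0}I_k(f_k)$, where

$$f_k=\prod_{i=1}^{k+1}\ell\,p_{t_i-t_{i-1}}(x_i-x_{i-1})\quad\text{for }0=t_0<t_1<\dots<t_k\le t_{k+1}=m,$$

and $f_k=0$ otherwise. Here $x_0=0$ and $x_{k+1}=\lfloor vm+\ell u\rfloor$.

**Convergence of the kernels.** Let $\varphi_s$ be the centred normal density of variance $s$. By the local limit theorem, $f_k$ converges almost everywhere to

$$f_k^*=\prod_{i=1}^{k+1}\varphi_{s_i-s_{i-1}}(u_i-u_{i-1}),\qquad 0=s_0<\dots<s_{k+1}=T,$$

with $u_0=0$ and $u_{k+1}=u$. With $c_t=\sum_xp_t(x)^2$, we have

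$$\|f_k\|_2^2=\tau^{-k}\sum_{t_1<\dots<t_k}\ \prod_{i=1}^{k+1}\ell c_{t_i-t_{i-1}}.\tag{22}$$

The local limit theorem also gives $c_t\le C(t+1)^{-1/2}$, and $\ell c_t\to\int\varphi_s^2$ when $t/\tau\to s>0$. View (22) as an integral over the $s_i$. Its integrand is dominated by $C^{k+1}\prod_i(s_i-s_{i-1})^{-1/2}$. Hence $\|f_k\|_2\to\|f_k^*\|_2$, so $f_k\to f_k^*$ in $L^2$.

The Dirichlet integral gives the summable bound $\|f_k\|_2^2\le C_T^{k+1}/\Gamma((k+1)/2)$. So $\mathbb E_{off}\|z\|_2^2$ is bounded, and by (3) so is $\mathbb E\|\hat\rho_m\|_2=\mathbb E_{off}\|z\|_2$. The same sum, without the last factor in (22), equals $\mathbb E_{off}|Z_m|^2$, which is therefore bounded too.

**Convergence with no road.** Approximate $f_k^*$ in $L^2$ by finite sums of products $1_{R_1}\otimes\dots\otimes1_{R_k}\otimes h$. Here $h\in L^2(\mathbb R)$, and the $R_i$ are rectangles with separated, increasing time intervals. For small $\epsilon$, $I_k$ maps such a product to $h\prod_iI_1(1_{R_i})$.

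By Lindeberg's theorem and the uniform integrability of $\eta^2$, any finite collection of the sums $I_1(1_R)$ converges jointly to the corresponding white noise integrals. The errors from this approximation, and from truncating the sum over $k$, are uniformly small in mean square by the bounds above.

So $z$ converges in law in $L^2(\mathbb R)$ to the Wiener chaos series $\mathcal Z$ with kernels $f_k^*$. This is the solution of the stochastic heat equation at time $T$, and its law depends only on $T$. By (1), $\mathbb E_{off}\int_{|u|>A}z$ is uniformly small for large $A$. The convergence therefore holds in $L^1\cap L^2$. Since $|Z_m|=\int z$ is bounded in mean square, $D_m=\mathbb E_{off}[|Z_m|\log|Z_m|]$ converges.

**Planting the road.** Let $U$ be uniform on $\{u:\lfloor vm+\ell u\rfloor=X_m\}$. For bounded Lipschitz $F$ on $L^1\cap L^2$, equation (3) gives

$$\mathbb EF(z(U+\cdot))=\mathbb E_{off}\int z(u)F(z(u+\cdot))\,du.$$

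The integral on the right is continuous in $z$ and bounded by a multiple of $|Z_m|$, so its mean converges. Thus $z(U+\cdot)$ converges in law to $\mathcal Z(U+\cdot)$, where the law of $\mathcal Z$ is now weighted by $\int\mathcal Z$ and $U$ has density proportional to $\mathcal Z$. After normalization, $z(U+\cdot)$ differs from $\hat\rho_m$ by a shift of at most $1/\ell$. This proves the claim for $\hat\rho_m$.

The second factor in (4) is, up to reflection and normalization, an independent copy of the same object with the weights of column $m$ omitted. This deletes the terms with $t_k=m$ and does not change the limit. Multiplication is continuous from $L^2\times L^2$ to $L^1$, so the product converges in law to $\mathcal Z(U+\cdot)\,\mathcal Z'(U'-\cdot)$.

The integral of this limit is $(\mathcal Z*\mathcal Z')(U+U')$. It is positive almost surely, because the conditional density of $U+U'$ is proportional to $\mathcal Z*\mathcal Z'$. Normalizing proves the claim for $\hat\rho_m^s$. ∎

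## References

[1] T. Alberts, K. Khanin and J. Quastel. "The intermediate disorder regime for directed polymers in dimension 1+1". *Annals of Probability* 42. 2014.

[2] E. Arias-Castro, E.J. Candès, H. Helgason and O. Zeitouni. "Searching for a trail of evidence in a maze". *Annals of Statistics* 36. 2008.

[3] V. Belitsky and G.M. Schütz. "Diffusion and scattering of shocks in the partially asymmetric simple exclusion process". *Electronic Journal of Probability* 7. 2002.

[4] F. Caravenna, R. Sun and N. Zygouras. "Polynomial chaos and scaling limits of disordered systems". *Journal of the European Mathematical Society* 19. 2017.

[5] F. Comets and V.-L. Nguyen. "Localization in log-gamma polymers with boundaries". *Probability Theory and Related Fields* 166. 2016.

[6] F. Comets and V. Vargas. "Majorizing multiplicative cascades for directed polymers in random media". *ALEA* 2. 2006.

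[7] J.M. Coughlan and A.L. Yuille. "Bayesian A* tree search with expected O(N) convergence rates for road tracking". Manuscript. 1998. Revised version in *Neural Computation* 14. 2002.

[8] S. Das and L.-C. Tsai. "Fractional moments of the stochastic heat equation". *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 57. 2021. (The constant 1/12 in Theorem 4 is the slope at $s=1$ of the continuum moment exponent $s(s^2-1)/24$ proved there.)

[9] S. Das and W. Zhu. "Localization of the continuum directed random polymer". *Electronic Journal of Probability* 29. 2024.

[10] D. Dufresne. "The distribution of a perpetuity, with applications to risk theory and pension funding". *Scandinavian Actuarial Journal*. 1990.

[11] D. Geman and B. Jedynak. "An active testing model for tracking roads in satellite images". *IEEE Trans. PAMI* 18. 1996.

[12] N. Georgiou and T. Seppäläinen. "Large deviation rate functions for the partition function in a log-gamma distributed random potential". *Annals of Probability* 41. 2013. (The moment exponents computed there offer another route to Corollary 1.)

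[13] F. Gerbino, G. Giachetti, P. Le Doussal and A. De Luca. "Bayesian monitoring of a diffusive particle in one dimension". arXiv:2609.28655. 2026.

[14] I.A. Ibragimov and R.Z. Has'minskii. **Statistical Estimation: Asymptotic Theory**. Springer. 1981.

[15] S.W.P. Kim and A. Lamacraft. "Planted directed polymer: inferring a random walk from noisy images". *Physical Review E* 111, 024135. 2025.

[16] H. Lacoin. "New bounds for the free energy of directed polymers in dimension 1+1 and 1+2". *Communications in Mathematical Physics* 294. 2010.

[17] E. McCulloch and A. Nahum. "Bayesian tracking of a diffusing target in two and three dimensions". arXiv:2609.00144. 2026.

[18] M. Nakashima. "Free energy of directed polymers in random environment in 1+1-dimension at high temperature". *Electronic Journal of Probability* 24. 2019. (This proves the analogue of Theorem 4(d) for images with no road.)

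[19] H. Rubin and K.-S. Song. "Exact computation of the asymptotic efficiency of maximum likelihood estimators of a discontinuous signal in a Gaussian white noise". *Annals of Statistics* 23. 1995.

[20] T. Seppäläinen. "Scaling for a one-dimensional directed polymer with boundary conditions". *Annals of Probability* 40. 2012.

[21] A.L. Yuille and J.M. Coughlan. "Fundamental limits of Bayesian inference: order parameters and phase transitions for road tracking". *IEEE Trans. PAMI* 22. 2000.
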